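# A Reflection Proof of the Limiting Community-Size Distribution of the LECS Prior for Temporal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one infers communities in a temporal network, the prior on community assignments determines which community sizes are plausible at each time. Faust, Amini, and Porter proposed a layerwise-exchangeable count-splitting (LECS) prior and determined its limiting community-size distribution for two communities and a fixed retention parameter. We give a short, self-contained proof of their theorem. We observe that one step of the prior reflects the size of a community in a random interval. This observation turns the evolution of the community-size distribution into repeated averaging, which yields both the existence of the limit and its formula. The same identity bounds the localization of the community-size distribution in every layer.

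**Key words.** temporal networks, community structure, prior distributions, Markov chains

## 1. Introduction

Bayesian community detection requires a prior distribution on the assignment of nodes to communities [7]. In a temporal network, which one can view as a sequence of layers, the prior must also specify how assignments change between layers. Many models let each node update its assignment separately [2, 9]. Faust, Amini, and Porter [5] showed numerically that such models make very small and very large communities unlikely in later layers. They proposed the LECS prior, which first decides how many nodes leave each community and then decides which ones. Their main theorem [5, Theorem 4.1] concerns two communities and a fixed retention parameter. It states that the distribution of the size of a community converges to an explicit limit, which is nearly flat except at extreme sizes.

The proof in [5] writes the transition kernel as a double sum, verifies that the proposed limit is stationary by rearranging a triple sum, and appeals to the convergence of ergodic Markov chains. One can also extract the stationary distribution from earlier work in statistical physics. The two community sizes form a two-site instance of the mass-transport models of Evans, Majumdar, and Zia [3, 4], who obtained factorized steady states by applying Laplace transforms to a master equation. That approach also needs a separate argument for convergence.

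In this paper, we prove the theorem from one identity. We encode the two numbers of moving nodes as an interval around the current community size, so that the next size is the mirror image of the current one. After we divide by a normalizing factor, each layer's probabilities are then averages of those of the preceding layer. We do not compute a transition kernel, verify a proposed stationary distribution, or invoke any theorem about Markov chains.

Our ingredients have precedents. Neal [6] used reflection in a random interval for overrelaxed slice sampling, and Andersen and Diaconis [1] studied general samplers that move within a random set that contains the current state. The fact that repeated averaging shrinks the range of a function is a classical argument that goes back to Markov (see [8]). Our contribution is to recognize this structure in the LECS prior.

In Section 2, we fix notation. In Section 3, we describe the prior. In Section 4, we prove the theorem, compare our proof with the earlier arguments, and deduce a bound that holds in every layer. In Section 5, we discuss the scope of our approach.

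## 2. Notation

We consider $n\ge 1$ nodes and layers $\ell=1,2,\ldots$. In each layer, every node belongs to either community 1 or community 2. Let $n_1^{(\ell)}$ be the size of community 1 in layer $\ell$, and let

$$
P_\ell(i)=\mathbb P\big(n_1^{(\ell)}=i\big),\qquad i\in\{0,\ldots,n\}.
$$

We call $P_\ell$ the *community-size distribution* of layer $\ell$. It is the distribution that the histograms in [5] estimate and that the proof in [5] treats.

An *interval* is a set $[a,b]$ with integer endpoints $0\le a\le b\le n$. The *mirror image* of a point $i\in[a,b]$ is the point $a+b-i\in[a,b]$. Taking the mirror image twice returns $i$.

## 3. The LECS Prior for Two Communities

We recall the LECS prior [5, Sections 3.3.3 and 4.4] for two communities and a fixed retention parameter $p\in(0,1)$.

**First layer.** One draws $\theta$ uniformly from $[0,1]$ and places each node in community 1 independently with probability $\theta$. Therefore,

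$$
P_1(i)=\binom ni\int_0^1\theta^i(1-\theta)^{n-i}\,d\theta=\frac1{n+1}. \tag{3.1}
$$

**Subsequent layers.** A community of size $m$ sends $v\in\{0,\ldots,m\}$ of its nodes to the other community with probability proportional to $p^v$. The two communities do this simultaneously and independently. The identities of the movers are uniformly random and do not affect the sizes. Let $V_1$ and $V_2$ be the numbers of nodes that leave communities 1 and 2. Conditional on $n_1^{(\ell)}=i$, we thus have

$$
\mathbb P(V_1=v_1,\,V_2=v_2)\propto p^{v_1+v_2}\quad(0\le v_1\le i,\ \ 0\le v_2\le n-i),
\qquad n_1^{(\ell+1)}=i-V_1+V_2. \tag{3.2}
$$

## 4. Community-Size Distributions of the LECS Prior

### 4.1. The Limit of Infinitely Many Layers

**Theorem 4.1** (Faust, Amini, and Porter [5]). *Let $p\in(0,1)$. For any first-layer distribution $P_1$ and every $i\in\{0,\ldots,n\}$, the update (3.2) gives*

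$$
\lim_{\ell\to\infty}P_\ell(i)=\frac{(1-p^{i+1})(1-p^{n-i+1})}{\sum_{j=0}^n(1-p^{j+1})(1-p^{n-j+1})}. \tag{4.1}
$$

*Proof.* When the current size is $i$, record the move as the interval $[a,b]=[i-V_1,\,i+V_2]$. By (3.2), each interval that contains $i$ occurs with probability $p^{b-a}/w(i)$, where

$$
w(i)=\sum_{[a,b]\ni i}p^{b-a}=(1+p+\cdots+p^{i})(1+p+\cdots+p^{n-i}). \tag{4.2}
$$

The next size is $a+b-i$, which is the mirror image of $i$. The moves that end at $j$ therefore correspond exactly to the intervals $[a,b]$ that contain $j$, with starting point $a+b-j$. In terms of $h_\ell=P_\ell/w$, this says that

$$
h_{\ell+1}(j)=\sum_{[a,b]\ni j}\frac{p^{b-a}}{w(j)}\,h_\ell(a+b-j). \tag{4.3}
$$

By (4.2), the right-hand side is a weighted average of values of $h_\ell$.

The interval $[0,j]$ contributes $h_\ell(0)$ to this average with weight at least $\delta=\min_i\,p^i/w(i)>0$. Consequently, for every $j$,

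$$
(1-\delta)\min h_\ell\;\le\;h_{\ell+1}(j)-\delta\,h_\ell(0)\;\le\;(1-\delta)\max h_\ell .
$$

Each layer thus multiplies $\max h_\ell-\min h_\ell$ by at most $1-\delta$, so this difference tends to $0$. Because $\sum_j w(j)h_\ell(j)=1$, the constant $1/\sum_j w(j)$ always lies between $\min h_\ell$ and $\max h_\ell$. Hence $P_\ell(i)=w(i)h_\ell(i)\to w(i)/\sum_j w(j)$. Multiplying the numerator and denominator by $(1-p)^2$ gives (4.1). $\square$

The endpoint values of $p$ cause no difficulty. If $p=0$, no node moves, so the LECS prior keeps the uniform distribution (3.1), in agreement with (4.1). If $p=1$, the quotient in (4.1) is undefined, but our proof still gives $P_\ell(i)\to w(i)/\sum_j w(j)$, with $w(i)=(i+1)(n-i+1)$.

### 4.2. Comparison with Earlier Arguments

The first paragraph of our proof replaces the stationarity calculations in [3, 4, 5]. The function $w$ arises as the normalizing constant of one step, so there is no formula to guess. Its stationarity needs no calculation, because averaging fixes constant functions. The rewriting of the summation constraints in [5] is the algebraic counterpart of the fact that reflection maps an interval onto itself.

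The second paragraph proves the convergence that [5] obtains from Markov-chain theory. A reader who accepts the convergence theorem for finite Markov chains can stop at (4.3). That theorem applies because the interval with endpoints $i$ and $j$ takes $i$ to $j$ with positive probability.

### 4.3. Localization in Each Layer

Theorem 4.1 describes a limit, whereas the computations in [5] use five layers. Faust et al. [5, Section 7] suggested deriving bounds on the localization of community-size distributions, which they measured with the inverse participation ratio (IPR) $\sum_i P_\ell(i)^2$. The identity (4.3) gives such a bound for every layer.

**Corollary 4.2.** *For the LECS prior (3.1)–(3.2) with $p\in(0,1)$, every layer $\ell$ and every size $i$ satisfy*

$$
\frac{1-p}{n+1}\;\le\;P_\ell(i)\;\le\;\frac{1}{(1-p)(n+1)}.
$$

*In particular, the IPR of every layer is at most $1/[(1-p)(n+1)]$.*

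The smallest possible IPR is $1/(n+1)$. Each layer is thus within a factor $1/(1-p)$ of this minimum, regardless of the numbers of nodes and layers.

*Proof of Corollary 4.2.* The expansion of the product in (4.2) includes each of the terms $1,p,\ldots,p^n$, so $w(i)\ge w(0)$. Its first factor is at most $1/(1-p)$ and its second factor is at most $w(0)$, so $w(i)\le w(0)/(1-p)$. Every ratio $w(i)/w(j)$ therefore lies between $1-p$ and $1/(1-p)$.

By (3.1) and repeated use of (4.3), $h_\ell(i)$ is a weighted average of the numbers $h_1(j)=1/[(n+1)w(j)]$. Hence $(n+1)P_\ell(i)$ is a weighted average of the ratios $w(i)/w(j)$, which gives both bounds. Finally, $\sum_i P_\ell(i)^2\le\max_i P_\ell(i)$. $\square$

## 5. Conclusions and Discussion

We showed that the two-community LECS prior with a fixed retention parameter updates a community's size by reflecting it in a random interval. This description proves the limit theorem of Faust, Amini, and Porter in full. It also explains their formula: the limiting probability of a size is proportional to the total weight of the intervals that contain it. Sizes near $0$ and $n$ are less likely because the boundary excludes some of the short intervals around them.

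Two questions lie beyond Theorem 4.1 and our argument. First, our constant $\delta$ is at most $p^n$, so a useful convergence rate for large networks requires a finer analysis of (4.3). Second, we have not treated random retention parameters or more than two communities. The reflection relies on a move and its reverse having the same weight, and the LECS prior does not supply this symmetry directly in those settings.

## References

[1] H. C. Andersen and P. Diaconis, *Hit and run as a unifying device*, J. Soc. Fr. Stat. & Rev. Stat. Appl., 148 (2007), no. 4, pp. 5–28.

[2] M. Bazzi, L. G. S. Jeub, A. Arenas, S. D. Howison, and M. A. Porter, *A framework for the construction of generative models for mesoscale structure in multilayer networks*, Phys. Rev. Res., 2 (2020), 023100.

[3] M. R. Evans, S. N. Majumdar, and R. K. P. Zia, *Factorised steady states in mass transport models*, J. Phys. A, 37 (2004), L275; arXiv:cond-mat/0406524.

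[4] M. R. Evans, S. N. Majumdar, and R. K. P. Zia, *Factorised steady states in mass transport models on an arbitrary graph*, J. Phys. A, 39 (2006), 4859; arXiv:cond-mat/0602564.

[5] T. Y. Faust, A. A. Amini, and M. A. Porter, *Community-size biases in statistical inference of communities in temporal networks*, preprint, arXiv:2601.15635, 2026.

[6] R. M. Neal, *Slice sampling*, Ann. Statist., 31 (2003), pp. 705–767.

[7] T. P. Peixoto, *Descriptive vs. Inferential Community Detection in Networks: Pitfalls, Myths and Half-Truths*, Cambridge University Press, Cambridge, 2023.

[8] E. Seneta, *Non-negative Matrices and Markov Chains*, 2nd ed., Springer, New York, 1981.

[9] T. Yang, Y. Chi, S. Zhu, Y. Gong, and R. Jin, *Detecting communities and their evolutions in dynamic social networks—a Bayesian approach*, Mach. Learn., 82 (2011), pp. 157–189.
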